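# The best design for regression with large groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the linear model with $p$ groups of $T$ variables, of which $s$ groups are active, and ask which design is best. Let $s/p\to0$, and let $s$ and $T$ exceed certain slowly growing functions of $p$. We show that the minimax estimation risk, minimized over all designs with orthonormal groups, is infinite for $n<2sT$, and equals $(1+o(1))\,sT/(n-sT)$ when $n/(sT)$ stays above 2. A design and an estimator attaining this value can be computed deterministically in polynomial time. When the variables within groups are ordered by relevance, the same construction attains the Pinsker bound of an oracle that knows the active groups, up to the limit of consistent estimation.

*AMS subject classifications:* Primary 62K05, 62C20; secondary 62G08.

*Keywords and phrases:* group sparsity, optimal design, oracle, exact minimax risk.

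## 1. Introduction

This paper is about the choice of the design in the linear model
$$\mathbf Y=\sum_{j=1}^p\mathbf X_j\beta_j^0+\epsilon .$$
The noise $\epsilon$ is a standard Gaussian $n$-vector, and each $\mathbf X_j$ is an $(n\times T)$-matrix. By a *design* we mean any $\mathbf X=(\mathbf X_1,\dots,\mathbf X_p)$ with $\mathbf X_j^\top\mathbf X_j/n=I$ for all $j$. The unknown $\beta^0$ lies in the set $\mathcal B(s)$ of vectors with at most $s$ non-zero groups.

Van de Geer [23] treats this model when both $p$ and $T$ are large, and compares a structured group Lasso with an oracle that knows the active groups. Her bound contains a factor $\log p$ and the inverse of a compatibility constant. It also restricts $s$ to be well below $\sqrt n$. Optimal rates were obtained later, up to constants and under conditions on the design, by Lounici et al. [14] for groups, and by Raskutti et al. [18] and Tan and Zhang [22] for additive models.

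We determine what it costs not to know the active groups when the design is chosen as well as possible. Let
$$\mathcal R(\mathbf X):=\inf_{\hat\beta}\sup_{\beta^0\in\mathcal B(s)}\mathbb E\|\hat\beta-\beta^0\|^2,\qquad \mathcal R^*:=\inf_{\mathbf X}\mathcal R(\mathbf X).$$
An oracle would make the active groups orthogonal. It needs $n\ge sT$ and has risk $sT/n$. Suppose that $p\to\infty$, $s/p\to0$, and
$$s\ge(\log\log p)^4,\qquad T\ge\exp[(\log\log p)^{10}].\tag{1.1}$$
We prove that
$$\mathcal R^*=\infty\ \text{ if } n<2sT,\qquad \mathcal R^*=(1+o(1))\frac{sT}{n-sT}\ \text{ if }\liminf\frac n{sT}>2.\tag{1.2}$$
The first statement is elementary. The second needs a lower bound for every design, and a design that works for all $\beta^0$ immediately above the identifiability threshold. Our design and estimator are deterministic and take polynomial time. Some growth of $T$ is necessary, because every design has risk at least of order $s\log(p/s)/n$ (Candès and Davenport [5]).

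Deterministic designs justified by block coherence need $n$ of order $s^2T$ when $p\ge s^2$ (Eldar et al. [9], Calderbank et al. [4]). Kronecker products of the restricted isometries of Bourgain et al. [3] or Kümmerle and Mixon [13] reduce this at best to $s^{3/2+o(1)}T$. The expander designs of de Castro [6] control the prediction error and the $\ell_1$-error of the Lasso.

For Gaussian designs, Stojnic et al. [21] approach the threshold $2sT$ by convex programming when $n/(pT)$ is close to one. Donoho et al. [8] approach $sT$ by message passing, for a signal that is fixed before the design is drawn. Wu and Verdú [24] study noise sensitivity for random signals. We know of no earlier polynomial-time procedure, even with a random design, that has bounded risk uniformly over $\mathcal B(s)$ just above $n=2sT$ when $s/p\to0$.

Our construction follows the pattern of the erasure codes of Alon et al. [1]: encode with little redundancy, distribute the pieces evenly, and solve many small problems. The result is a theoretical one, as its constants require very large $p$. The design is an arbitrary matrix with the above normalization, and need not consist of evaluations of prescribed basis functions.

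Section 2 gives the lower bound. Sections 3 and 4 contain the two parts of the design, which are assembled in Section 5. Section 6 describes the estimator. The oracle inequality and (1.2) are in Section 7, and Section 8 applies them to within group structure. The proofs are collected in Section 9.

## 2. A bound for all designs

For $S\subset\{1,\dots,p\}$, let $\mathbf X_S:=(\mathbf X_j)_{j\in S}$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix.

**Theorem 2.1.** *Let $2\le s\le p$ and $(s-1)T\le 3n/4$. For every design,*
$$\mathcal R(\mathbf X)\ \ge\ \binom ps^{-1}\sum_{|S|=s}\operatorname{tr}(\mathbf X_S^\top\mathbf X_S)^{-1}\ \ge\ \Big(1-\frac{s-1}p\Big)\frac{(s-1)T}{n-(s-1)T},$$
*where a singular matrix contributes $+\infty$. Moreover, $\mathcal R(\mathbf X)=\infty$ whenever $2s\le p$ and $n<2sT$.*

When $\mathbf X\mathbf X^\top$ is a multiple of the identity, the second inequality follows from a leave-one-out identity and Jensen's inequality, much as in Mourtada [15]. The point is that no such assumption is needed. For $T=1$, the bound is asymptotically the noise amplification associated with equiangular tight frames. Whether any frame can do better is discussed by Haikin et al. [11].

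## 3. Correcting a few exceptions

From now on, fix $\gamma\in(0,1)$ and put
$$\delta:=\gamma/1000,\qquad L:=\log\log p .$$
The constants $c,C,c_0,C_1,\dots$ are positive and depend only on $\gamma$. We take $p$ sufficiently large, depending only on $\gamma$. Terms $o(\cdot)$ refer to $p\to\infty$ and are uniform in all other parameters. Computing time counts arithmetic operations, comparisons and square roots.

For a matrix $V$ with columns $v_j$, and elements $x_j$ of a Euclidean space, we write $Vx:=\sum_jv_j\otimes x_j$.

**Lemma 3.1.** *There is a $C_1\ge1$ such that the following holds with $\theta:=\exp[-C_1L^3]$. For all $1\le k\le M\le p$, one can compute in time polynomial in $p$ a $(\lceil\delta k\rceil\times M)$-matrix $V$ with unit columns such that*
$$\sqrt\theta\,\|x\|\le\sqrt\delta\,\|Vx\|+\|x_{\mathcal E^c}\|$$
*for all $x=(x_1,\dots,x_M)$ with at most $k$ non-zero entries, and all index sets $\mathcal E$ with $|\mathcal E|\le\theta k$.*

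So a few additional rows control a small exceptional set, once the other entries are under control. The proof combines unbalanced graphs with incoherent vectors, an idea of Indyk [12] and Guruswami et al. [10].

## 4. Distributing the groups

In Sections 4 to 7 we assume (1.1), $s\le p/3$ and $n\ge(2+\gamma)sT$. Put
$$\bar s:=\lfloor(1+\delta)s\rfloor,\qquad \eta:=\theta^6,\qquad \alpha:=\min\{n/(sT),\,10/\gamma\}.$$
Let $H$ be the power of two with $C_2L^3\le\bar s/H<2C_2L^3$, where $C_2$ is a large constant. Let
$$b:=\lceil(1+3\delta)\bar s/H\rceil,\qquad r:=\lfloor(1-20\delta)\alpha b\rfloor .$$
Then $Hb\le(1+4\delta)\bar s$ and $(2+\gamma/2)b\le r\le Cb$.

We use $K$ *layers*. In layer $u$, group $j$ has an address $h_u(j)\in\{1,\dots,H\}$ and a label $l_u(j)\in\{0,\dots,q-1\}$. Each label $l$ comes with a unit vector $a_{u,l}\in\mathbb R^r$. A *cell* is a pair $(u,h)$, and we say that $(j,u)$ lies in the cell $(u,h_u(j))$.

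For a set $S$ of groups, let $S_{u,h}:=\{j\in S:h_u(j)=h\}$. Let $\Gamma_{u,h}(S)$ be the Gram matrix of the vectors $a_{u,l_u(j)}$, $j\in S_{u,h}$.

**Definition.** *For $i\in\{1,2\}$, the cell $(u,h)$ is* $i$-regular *for $S$ if $|S_{u,h}|\le ib$ and $\Gamma_{u,h}(S)\succeq c_0I$.*

In a regular cell, the members of $S$ have distinct labels. Regularity for $S$ implies regularity for its subsets.

**Lemma 4.1.** *For suitable $c_0$ and $C_2$, one can compute in time polynomial in $p$ a system of layers with $\theta^{-1}\le q\le\exp[CL^3]$ and $q\le K\le\exp[CL^9]$, having the following properties.*

*(a) In each layer, any $2b$ vectors $a_{u,l}$ with distinct labels form a matrix with smallest singular value at least $\sigma_0:=q^{-5b}$.*

*(b) If $i\in\{1,2\}$ and $|S|\le i\bar s$, then at most $\eta sK$ pairs $(j,u)$ with $j\in S$ lie in cells that are not $i$-regular for $S$.*

*(c) If $|S|\le\bar s$, then the sum of $\operatorname{tr}\Gamma_{u,h}(S)^{-1}$ over the 1-regular cells is at most $(1+\delta)KHb\,r/(r-b)$.*

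The bound in (a) is weak, but it holds for all labels. It serves to identify the active groups. The variance is governed by (b) and (c).

## 5. The design and its quadratic forms

We apply Lemma 3.1 twice. First take $k=M=K$, and put $K':=K-\lceil\delta K\rceil$. Let $F$ be a $(K\times K')$-matrix with orthonormal columns in the kernel of the resulting matrix, and let $f_u^\top$ be the rows of $F$. Then for every matrix $z$ with $K'$ rows,
$$\sum_{u\notin\mathcal E}\|f_u^\top z\|^2\ge\theta\|z\|^2\qquad\text{whenever }|\mathcal E|\le\theta K.\tag{5.1}$$

Next take $k=2\bar s$ and $M=p$, and call the resulting matrix $V=(v_1,\dots,v_p)$. With $e_1,e_2,\dots$ denoting standard basis vectors, define for $z\in\mathbb R^{K'}$
$$\Psi_jz:=\begin{pmatrix}\sqrt{1-\delta}\ \sum_{u=1}^K(f_u^\top z)\ e_u\otimes e_{h_u(j)}\otimes a_{u,l_u(j)}\\[3pt] \sqrt\delta\ v_j\otimes z\end{pmatrix}.$$
The matrix $\Psi_j$ has orthonormal columns and $n_0:=KHr+K'\lceil2\delta\bar s\rceil$ rows. Its upper part has $r$ rows for each cell. Write $\Psi:=(\Psi_1,\dots,\Psi_p)$, $G_S:=\Psi_S^\top\Psi_S$ and $N:=\lceil T/K'\rceil$.

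**Lemma 5.1.** *We have $n_0N\le n$. Moreover, with $\kappa:=C_3/\theta$,*

*(a) $G_S\succeq\kappa^{-2}I$ for all $|S|\le2\bar s$;*

*(b) $N\operatorname{tr}G_S^{-1}\le sT\big(\frac n{n-sT}+\frac\gamma2\big)$ for all $|S|\le\bar s$.*

**The design.** The matrix $\mathbf X_j$ consists of the first $T$ columns of $\sqrt n\,\Psi_j\otimes I_N$, with $n-n_0N$ zero rows appended.

Extend $\sqrt n\,\beta^0_j$ by zeros, and arrange it as a $(K'\times N)$-matrix $B_j$. The informative observations then form the $(n_0\times N)$-matrix
$$Y=Z+E,\qquad Z:=\Psi B=\sum_j\Psi_jB_j ,$$
where $E$ has independent standard Gaussian entries.

## 6. Finding the active groups

Let $Q_S$ be the orthogonal projection onto the complement of the range of $\Psi_S$, and let $\mathrm{RSS}(S):=\|Q_SY\|^2$. Let $Y_{u,h}$ consist of the $r$ rows of $Y$ belonging to the cell $(u,h)$. For a set $\mathcal I$ of $b$ labels, let $\Pi_{u,\mathcal I}$ be the orthogonal projection in $\mathbb R^r$ onto the complement of $\operatorname{span}\{a_{u,l}:l\in \mathcal I\}$. It has rank $r-b$. Finally, put
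$$k:=2\lfloor3\eta s/\theta\rfloor,\qquad k':=k\big(1+\lceil5\kappa^2\log p\rceil\big).$$
Since $\eta=\theta^6$,
$$\kappa^2k'\le C\theta s\log p=o(s),\qquad\text{and so}\quad s+k'\le\bar s.\tag{6.1}$$

**The estimator.**

1. For all $j$ and $u$, compute the best fit in the cell of $(j,u)$ that avoids the label of $j$:
$$R_{j,u}:=\min\big\{\|\Pi_{u,\mathcal I}Y_{u,h_u(j)}\|^2:\ |\mathcal I|=b,\ l_u(j)\notin \mathcal I\big\}.$$
2. For each $\tau\in\{-1\}\cup\{R_{j,u}\}_{j,u}$, give group $j$ one vote for every $u$ with $R_{j,u}>\tau$. Let $A_\tau$ be the set of the $s$ groups with the most votes.
3. Enlarge each $A_\tau$ by Lemma 6.3 below. Let $\hat S$ be the enlarged set with the smallest RSS.
4. Let $\hat B$ be the least squares estimator on $\hat S$. Divide it by $\sqrt n$ and drop the added coordinates, to obtain $\hat\beta$.

Ties are broken by a fixed rule. Step 1 takes polynomial time, because $q^b\le\exp[CL^6]\le p$.

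For a finite family $\mathcal F$ of orthogonal projections in $\mathbb R^{n_0}$, let $\rho(\mathcal F)$ be the smallest $\rho\ge0$ such that
$$\big|\|\Pi E\|^2-N\operatorname{rank}\Pi\big|\le\rho^2,\qquad|\langle\Pi Z,E\rangle|\le\rho\|\Pi Z\|\qquad\text{for all }\Pi\in\mathcal F.\tag{6.2}$$
Let $\rho_1$ be this quantity for the projections $\Pi_{u,\mathcal I}$, each acting on the rows of a single cell $(u,h)$. Let $\rho_2$ be this quantity for the $Q_S$ with $|S|\le\bar s$.

**Lemma 6.1.** *We have $\mathbb E\rho_1^2\le C\sqrt N\log p$ and $\mathbb E\rho_2^2\le CsK\sqrt N\log p$.*

Thus the noise in comparing two fits is of order $\sqrt N$, while the estimation error is of order $N$. For large groups, this gap absorbs the poor constant $\sigma_0$.

**Lemma 6.2.** *For every realization of $E$, there are a $\tau$ in Step 2 and a set $J$ with $|J|\le k$ such that*
$$\|Q_{A_\tau\cup J}Z\|^2\le\frac{11\,sK\rho_1^2}{\eta\sigma_0^2}.$$

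The few missing groups are handled by forward selection, analyzed as in Natarajan [16], alternated with pruning.

**Lemma 6.3.** *Given a set $A$ with $|A|=s$, one can compute in time polynomial in $n$, $p$ and $\log(2+\|Y\|)$ a set $A'\supset A$ with $|A'|\le s+k'$ and*
$$\mathrm{RSS}(A')\le(1+1/p)\min_{|J|\le k}\mathrm{RSS}(A\cup J)+1.$$

## 7. A sharp oracle inequality

To allow for within group structure, we include shrinkage. For $\lambda_1,\dots,\lambda_T\in[0,1]$, let $(\Lambda\beta)_{j,t}:=\lambda_t\beta_{j,t}$.

**Theorem 7.1.** *For every $\gamma\in(0,1)$ there is a $p_0$ such that the following holds. Let $p\ge p_0$, and assume (1.1), $s\le p/3$ and*
$$n\ge(2+\gamma)sT .$$
*The design of Section 5 is computed deterministically in time polynomial in $n$ and $p$, and the estimator of Section 6 in time polynomial in $n$, $p$ and $\log(2+\|\mathbf Y\|)$. For all $\beta^0\in\mathcal B(s)$ and all fixed $\Lambda$,*
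$$\mathbb E\|\Lambda\hat\beta-\beta^0\|^2\le(1+\gamma)\|(I-\Lambda)\beta^0\|^2+\frac sn\sum_{t=1}^T\lambda_t^2+\frac{sT}n\Big(\frac{sT}{n-sT}+\gamma\Big).$$
*In particular,*
$$\sup_{\beta^0\in\mathcal B(s)}\mathbb E\|\hat\beta-\beta^0\|^2\le(1+\gamma)\frac{sT}{n-sT}.$$

The theorem has no condition on the sizes of the non-zero coefficients, from above or from below. As $\gamma$ is arbitrary, Theorems 2.1 and 7.1 together give the following.

**Corollary 7.2.** *If $p\to\infty$, $s/p\to0$ and (1.1) holds, then (1.2) holds.*

Compared with the oracle, one therefore needs twice as many observations for a finite risk. Above that threshold, the risk is larger by the factor $n/(n-sT)$, which is less than 2.

## 8. The case of polynomial weights

As in [23], suppose that the relevance of the variables within a group decreases with $t$. For a fixed $m>0$, let
$$\mathcal B_m(s):=\Big\{\beta\in\mathcal B(s):\ \sum_{t=1}^Tt^{2m}\beta_{j,t}^2\le1\ \text{ for all }j\Big\}.$$
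Let $n\to\infty$, and assume the following.

- The number of groups satisfies $n\le p\le\exp\exp[(\log n)^{1/11}]$. This includes every power $p=n^a$ with $a\ge1$.
- The group size satisfies $T\le n/2$ and $T/n^{1/(2m+1)}\to\infty$.
- The sparsity satisfies $(\log\log p)^4\le s=o(n^{2m/(2m+1)})$.

**Corollary 8.1.** *With $P_m:=(2m+1)^{\frac1{2m+1}}\big(\frac m{m+1}\big)^{\frac{2m}{2m+1}}$,*
$$\inf_{\mathbf X}\inf_{\hat\beta}\sup_{\beta^0\in\mathcal B_m(s)}\mathbb E\|\hat\beta-\beta^0\|^2=(1+o(1))\,P_m\,s\,n^{-\frac{2m}{2m+1}} .$$
*This value is attained in deterministic polynomial time, up to any fixed factor larger than one. The lower bound holds for every $s$, even when the active groups are known before the design is chosen.*

So in this range, not knowing the active groups costs nothing to first order. By the lower bound, the condition $s=o(n^{2m/(2m+1)})$ is necessary for consistency. For comparison, the corresponding example in [23] has $m>1/2$ and requires
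$$s=o\big(n^{\frac{2m-1}{2(2m+1)}}/\log^{3/2}p\big).$$

## 9. Proofs

Besides standard Gaussian and chi-square concentration, we use three published results.

**(F1)** *Strong extractors (Raz et al. [19]).* There is an absolute constant $C_0\ge1$ with the following property. Let $0<\xi\le1/4$ and $1\le\ell\le p$. Call a power of two $H'$ *admissible* if $H'=1$ or $H'\le\xi^2\ell/C_0$. For admissible $H'$, there are maps $g_1,\dots,g_D:\{1,\dots,p\}\to\{1,\dots,H'\}$, with $\log D\le C_0\log^3(\xi^{-1}\log p)$, computable in time polynomial in $p$ and $D$, such that the following holds. If $|S|\ge\ell$, and $j\in S$ and $y\in\{1,\dots,D\}$ are independent and uniform, then $(y,g_y(j))$ is within total variation distance $\xi$ of the uniform distribution.

**(F2)** *Random signs (Rudelson and Vershynin [20], Bai and Silverstein [2]).* Let $(2+\gamma/2)b\le r\le Cb$, and consider independent uniform vectors in $\{\pm r^{-1/2}\}^r$. With probability at least $1-2e^{-cb}$, the Gram matrix of $2b$ such vectors has smallest eigenvalue at least $2c_0$. If $b\to\infty$ and $b/r\to y$, the expected spectral distribution of the Gram matrix of $b$ such vectors converges weakly to the Marchenko–Pastur law. The integral of $1/x$ under this law is $1/(1-y)$.

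**(F3)** *Pinsker's theorem [17].* For independent observations $\mathcal N(\mu_t,1/n)$, $t\ge1$, the minimax quadratic risk over $\{\sum_tt^{2m}\mu_t^2\le1\}$ is $(1+o(1))P_mn^{-2m/(2m+1)}$.

We put $\nu:=1+\log_2p$, and let $\varphi_j$ be the polynomial whose coefficients are the binary digits of $j$. Over any prime field, $\varphi_i$ and $\varphi_j$ agree in at most $\nu$ points when $i\ne j$.

*Proof of Theorem 2.1.* Suppose $2s\le p$ and $n<2sT$. Then $\mathbf X$ has a non-zero null vector supported on $2s$ groups. Its multiples are differences of two elements of $\mathcal B(s)$ that give the same distribution. Hence $\mathcal R(\mathbf X)=\infty$.

The first inequality holds because least squares is minimax when $S$ is known. For the second, we may assume that all $\mathbf X_S$ with $|S|=s$ have full column rank. Put $\Phi_j:=\mathbf X_j/\sqrt n$, and
$$\omega:=1-\frac{(s-1)T}n\ge\frac14,\qquad v:=\frac{(s-1)(p-s+1)}{sp\,\omega},$$
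$$R:=\Big(I+\frac{sv}{p-s+1}\sum_{i=1}^p\Phi_i\Phi_i^\top\Big)^{-1}.$$
The choice of $v$ gives $\operatorname{tr}R^{-1}=n/\omega$. Therefore
$$d:=\operatorname{tr}\big[R^{-1}(R-\omega I)^2\big]=\operatorname{tr}R-n\omega .$$

Let $S$ be a uniform set of size $s$, and let $j$ be uniform in $S$. Let $P_S$ be the projection onto the range of $\Phi_S$. Put
$$Q:=I-P_{S\setminus\{j\}},\qquad\Theta:=(\Phi_j^\top Q\Phi_j)^{-1}.$$
By partitioned regression, $\Theta$ is the $j$-th diagonal block of $(\Phi_S^\top\Phi_S)^{-1}$, and $\Theta\Phi_j^\top Q$ is the $j$-th block row of $(\Phi_S^\top\Phi_S)^{-1}\Phi_S^\top$. Thus
$$s\,\mathbb E[\Phi_j\Theta\Phi_j^\top Q]=\mathbb EP_S .$$
Now condition on $S\setminus\{j\}$, and use that $\Phi_i^\top Q=0$ for $i\in S\setminus\{j\}$. This gives
$$sv\,\mathbb E[\Phi_j\Phi_j^\top Q]=(R^{-1}-I)\,\mathbb EQ .$$
Subtract the two identities, multiply by $R$ on the left, and take traces. Since $P_S+Q\succeq I$ and $\operatorname{tr}Q=n\omega$,
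$$s\,\mathbb E\operatorname{tr}\big[(\Theta-vI)\Phi_j^\top QR\Phi_j\big]=\mathbb E\operatorname{tr}[R(P_S+Q)]-n\omega\ \ge\ d.\tag{9.1}$$

Define
$$\mathcal W:=\mathbb E\operatorname{tr}[(\Theta-vI)\Theta^{-1}],\qquad \mathcal V:=\mathbb E\|Q\Phi_j(\Theta-vI)\|^2=\mathbb E\operatorname{tr}[(\Theta-vI)^2\Theta^{-1}].$$
Write $R=\omega I+(R-\omega I)$. The left-hand side of (9.1) then equals
$$s\omega\mathcal W+s\,\mathbb E\big\langle Q\Phi_j(\Theta-vI),\,(R-\omega I)\Phi_j\big\rangle\ \le\ s\omega\mathcal W+\frac{s\mathcal V}{4v}+sv\,\mathbb E\|(R-\omega I)\Phi_j\|^2 .$$
The last term is at most $d$, because $sv\,\mathbb E\Phi_j\Phi_j^\top\preceq R^{-1}$. So (9.1) yields $v\mathcal W\ge-\mathcal V/(4\omega)$. It follows that
$$\mathbb E\operatorname{tr}\Theta-vT=\mathcal V+v\mathcal W\ge\Big(1-\frac1{4\omega}\Big)\mathcal V\ge0 .$$
Hence $\mathbb E\operatorname{tr}(\mathbf X_S^\top\mathbf X_S)^{-1}=(s/n)\,\mathbb E\operatorname{tr}\Theta\ge sTv/n$, which is the stated bound. □

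*Proof of Lemma 3.1.* Let $n_1:=\lceil\delta k\rceil$ and $\|x\|_1:=\sum_j\|x_j\|$. We construct $V$ such that, for all $x$,
$$\|x\|\le\Delta\big(\|Vx\|+\|x\|_1/\sqrt{n_1}\big),\qquad\Delta\le\exp[CL^3].\tag{9.2}$$
This suffices. Indeed, choose $C_1$ so that $\Delta\le\frac12\sqrt{\delta/\theta}$, and insert $\|x\|_1\le\sqrt{\theta k}\,\|x\|+\sqrt k\,\|x_{\mathcal E^c}\|$.

Let $x_1^*\ge x_2^*\ge\dots$ be the ordered norms $\|x_j\|$. Then $\|x\|^2\le\sum_\ell\ell\,(x_\ell^*)^2$, where $\ell$ runs over the at most $\nu$ powers of two not exceeding $M$.

Fix such an $\ell$. Apply (F1) with $\xi=1/4$ and the largest admissible $H'$. Then $c\ell\le H'\le\ell$ and $D\le\exp[CL^3]$. Put $q_*:=(n_1/(\nu DH'))^{1/2}$.

*Case i)* If $q_*<2$, then
$$\sqrt\ell\,x_\ell^*\le\|x\|_1/\sqrt\ell\le2\sqrt{\nu D}\,\|x\|_1/\sqrt{n_1},$$
and no rows are needed for this $\ell$.

*Case ii)* Otherwise take a prime $q'\in[q_*/2,q_*]$. As in DeVore [7], let $w_j$ be the normalized indicator of the graph of $\varphi_j$ in $\mathbb F_{q'}^2$. Then $|\langle w_i,w_j\rangle|\le\nu/q'$ for $i\ne j$. Let $V_\ell$ have the unit columns
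$$D^{-1/2}\sum_{y=1}^De_y\otimes e_{g_y(j)}\otimes w_j .$$
It has at most $n_1/\nu$ rows.

Consider the $DH'$ sets $g_y^{-1}(h)$. By (F1), at least three quarters of them contain one of the $\ell$ largest entries. By Markov's inequality, at least three quarters of them satisfy $\sum_{j\in g_y^{-1}(h)}\|x_j\|\le4\|x\|_1/H'$. Take a set with both properties, and contract with the vector $w_i$ of its large entry. This gives
$$\Big\|\sum_{j\in g_y^{-1}(h)}w_j\otimes x_j\Big\|\ge x_\ell^*-\frac{4\nu\|x\|_1}{q'H'} .$$
There are at least $DH'/2$ such sets, so
$$\sqrt{H'}\,x_\ell^*\le\sqrt2\,\|V_\ell x\|+8\nu\sqrt{\nu D}\,\|x\|_1/\sqrt{n_1}.$$

Stack the matrices $V_\ell$ with equal weights to obtain unit columns, and append zero rows. If Case ii) never occurs, take all columns equal to $e_1$. Since $\|V_\ell x\|\le\sqrt\nu\,\|Vx\|$, summing over $\ell$ proves (9.2). □

*Proof of Lemma 4.1.* Apply (F1) with $\xi:=\eta^2$ and $\ell:=\bar s$. Let $H_1$ be the largest admissible value not exceeding $H$. Put $H_2:=H/H_1$ and $w:=\bar s/H_1$, so that $H_2\le w\le\xi^{-3}$. Let $q$ be a prime in $[\xi^{-8},2\xi^{-8}]$.

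A layer is a quadruple $u=(y,z,\pi,\sigma)$ from a product set. Here $y\in\{1,\dots,D\}$ and $z\in\mathbb F_q$. The maps $\pi:\mathbb F_q\to\{1,\dots,H_2\}$ and $\sigma:\mathbb F_q\to\{\pm1\}^r$ come from families in which the values at any $2b$ distinct points are independent and uniform. Such families are given by the leading bits of the polynomials of degree less than $2b$ over the smallest binary field with at least $\max\{q,2^r\}$ elements. Thus $\log K\le\log D+CL^6\le CL^9$. Define
$$l_u(j):=\varphi_j(z),\qquad h_u(j):=\big(g_y(j),\pi(l_u(j))\big).$$
Let $a_{u,l}$ be the normalization of the integer vector
$$q^2\sigma(l)+\big(l^t\bmod q\big)_{t=0}^{r-1},\qquad 0^0:=1.$$
Then
$$\|a_{u,l}-\sigma(l)/\sqrt r\|\le2/q.\tag{9.3}$$

(a) Modulo $q$, any $2b$ of these integer vectors form a Vandermonde matrix of full column rank. Their Gram determinant is therefore a positive integer. After normalization it is at least $(4rq^4)^{-2b}$, and all eigenvalues are at most $2b$. So the smallest eigenvalue is at least $(8brq^4)^{-2b}\ge q^{-10b}$.

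(b) Enlarge $S$ so that $|S|=i\bar s$. Draw $j\in S$ and $u$ uniformly, and let $S':=\{j'\in S:g_y(j')=g_y(j)\}$. We exclude four events in turn.

First, the event $|S'|>(1+\delta)iw$ has probability at most $\xi(1+\delta)/\delta$. Indeed, each value of $(y,g_y(j))$ in this event has more than $1+\delta$ times its uniform probability, and (F1) applies.

Second, given that $|S'|\le4w$, two members of $S'$ share a label with probability at most $8w^2\nu/q$.

Third, suppose that neither event occurs. Let $U$ be the number of other members of $S'$ with the same address as $j$. Since $(1+\delta)iw/H_2\le(1-\delta)ib$, we have for $t:=\lfloor\delta b/2\rfloor$
$$\mathbb P(U\ge ib)\le\frac{\mathbb E\,U(U-1)\cdots(U-t+1)}{(ib-t)^t}\le\Big(\frac{1-\delta}{1-\delta/2}\Big)^t\le e^{-cb}.$$

Fourth, suppose the cell has at most $2b$ members of $S$, with distinct labels. Their sign vectors are then independent. By (F2) and (9.3), the eigenvalue condition fails with probability at most $2e^{-cb}$.

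For $C_2$ large, the four probabilities add up to at most $\eta/3$. As $i\bar s\le3s$, this proves (b).

(c) The function $f(x):=1/\max\{x,c_0\}$ is positive, bounded, Lipschitz and non-increasing. Fix $(y,z,\pi)$ and an address with at most $b$ members of $S$, having distinct labels. Complete these to $b$ distinct labels, and let $\Gamma$ be the Gram matrix of their vectors. If the cell is 1-regular, interlacing gives $\operatorname{tr}\Gamma_{u,h}(S)^{-1}\le\operatorname{tr}f(\Gamma)$. By (F2) and (9.3), the mean of $\operatorname{tr}f(\Gamma)$ over $\sigma$ is at most $b\,(r/(r-b)+o(1))$. This is uniform, because $b/r$ stays in a compact subset of $(0,1)$. Now sum over the cells. □

*Proof of Lemma 5.1.* For large $p$ we have
$$NK'\le(1+\delta)T,\qquad K\le(1+3\delta)K',\qquad Hb\le(1+4\delta)(1+\delta)s,\tag{9.4}$$
and $\lceil2\delta\bar s\rceil\le3\delta s$. Hence $n_0N\le sT\,[(1-10\delta)\alpha+4\delta]\le n$.

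(a) Let $z=(z_j)$ be supported on $S$, with $|S|\le2\bar s$. Let $\mathcal E$ be the set of $j\in S$ for which more than $\theta K$ pairs $(j,u)$ lie in cells that are not 2-regular. By Lemma 4.1(b), $|\mathcal E|\le\eta s/\theta\le\theta s$. By (5.1),
$$\theta\|z_{\mathcal E^c}\|^2\le\sum_{(u,h)\ \text{2-regular}}\ \sum_{j\in S_{u,h}}(f_u^\top z_j)^2\le\frac{\|\Psi z\|^2}{c_0(1-\delta)} .$$
Lemma 3.1, applied to the lower part of $\Psi$, gives $\sqrt\theta\,\|z\|\le\|\Psi z\|+\|z_{\mathcal E^c}\|$. Together these inequalities give $\|z\|\le(C_3/\theta)\|\Psi z\|$.

(b) Let $\Gamma$ be the Gram matrix of the vectors $e_u\otimes e_{h_u(j)}\otimes a_{u,l_u(j)}$, for $j\in S$ and $u\le K$. Up to a permutation, it is block diagonal with blocks $\Gamma_{u,h}(S)$. We have
$$G_S\succeq(1-\delta)(I\otimes F)^\top\Gamma\,(I\otimes F),$$
and $I\otimes F$ has orthonormal columns. So the $i$-th smallest eigenvalue of $G_S$ is at least $1-\delta$ times that of $\Gamma$. By (a), it is also at least $\kappa^{-2}$. Use the first bound for the eigenvalues of the 1-regular blocks, and the second for the others. Lemma 4.1(b) and (c) then give
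$$\operatorname{tr}G_S^{-1}\le\frac{1+\delta}{1-\delta}\,KHb\,\frac r{r-b}+\kappa^2\eta sK .$$
We have $r/b\ge(1-21\delta)\alpha$, $\alpha\ge2$ and $\kappa^2\eta=o(1)$. With (9.4), this shows that
$$N\operatorname{tr}G_S^{-1}\le(1+40\delta)\,sT\,\frac\alpha{\alpha-1}+o(sT).$$
Finally, $\alpha/(\alpha-1)$ is at most $2$, and at most $n/(n-sT)+\gamma/9$. □

*Proof of Lemma 6.1.* Suppose all ranks in $\mathcal F$ are at most $d$. Gaussian and chi-square tail bounds, with the union bound, give
$$\mathbb E\rho(\mathcal F)^2\le C\Big(\sqrt{Nd\log(2|\mathcal F|)}+\log(2|\mathcal F|)\Big).$$
For $\rho_1$ we have $d\le r\le\log p$ and $|\mathcal F|\le KHq^b\le p^3$. For $\rho_2$ we have $d\le n_0\le CsK$ and $|\mathcal F|\le(p+1)^{\bar s}$. □

*Proof of Lemma 6.2.* Let $S$ be a set of size $s$ containing the active groups. The threshold $\tau^*:=N(r-b)+\rho_1^2$ produces the same votes as one of the thresholds in Step 2. Let $A$ be the corresponding set.

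Consider a cell $(u,h)$ that is 1-regular for $S$. Its signal is
$$Z_{u,h}=\sqrt{1-\delta}\sum_{i\in S_{u,h}}a_{u,l_u(i)}\,f_u^\top B_i .$$
We make two observations about a pair $(j,u)$ in this cell.

(i) *If no member of $S_{u,h}$ has the label $l_u(j)$, then $(j,u)$ gives no vote.* Indeed, choose $\mathcal I$ containing the labels of $S_{u,h}$ but not $l_u(j)$. Then $\Pi_{u,\mathcal I}Z_{u,h}=0$, so $R_{j,u}\le\tau^*$ by (6.2).

(ii) *If $j\in S$ and $(j,u)$ gives no vote, then $\|f_u^\top B_j\|\le4\rho_1/\sigma_0$.* Indeed, let $\mathcal I$ attain $R_{j,u}$, and put $x:=\|\Pi_{u,\mathcal I}Z_{u,h}\|$. By (6.2), $x^2-2\rho_1x\le2\rho_1^2$, so $x\le3\rho_1$. But $\Pi_{u,\mathcal I}Z_{u,h}$ is a combination of at most $2b$ vectors $a_{u,l}$, in which the label $l_u(j)$ has coefficient $\sqrt{1-\delta}\,f_u^\top B_j$. Now apply Lemma 4.1(a).

We next count the votes of $A\setminus S$. At most $\eta sK$ of them come from cells that are not 2-regular for $S\cup A$. By (i), every other one comes from a cell that is 2-regular for $S\cup A$ but not 1-regular for $S$. Such a cell has more than $b$ members of $S$, and hence fewer than $b$ members of $A\setminus S$. By Lemma 4.1(b) for $S$, these cells contribute at most $\eta sK$ votes. So $A\setminus S$ has at most $2\eta sK$ votes in total.

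The set $S\setminus A$ has the same size as $A\setminus S$. By the choice of $A$, it also has at most $2\eta sK$ votes. So the bound in (ii) holds for all but $3\eta sK$ pairs $(j,u)$ with $j\in S\setminus A$.

Let $J_1$ be the set of groups in $S\setminus A$ with more than $\theta K$ of the remaining pairs. Then $|J_1|\le k/2$. By (5.1), each $j\in S':=S\setminus(A\cup J_1)$ satisfies
$$\|B_j\|^2\le\zeta^2:=\frac{16K\rho_1^2}{\theta\sigma_0^2}.$$

We approximate $\sum_{j\in S'}\Psi_jB_j$ by Maurey's sampling argument. If $k>0$ and $S'\neq\emptyset$, average $k/2$ independent copies of $|S'|\Psi_jB_j$, with $j$ uniform in $S'$. The mean squared error is at most $s^2\zeta^2/(k/2)$. If $k=0$, approximate by zero, with squared error at most $s^2\zeta^2$. In all cases there is a set $J_2$ with $|J_2|\le k/2$ and
$$\|Q_{A\cup J_1\cup J_2}Z\|^2\le\frac{2s^2\zeta^2}{k/2+1}\le\frac{2s\theta\zeta^2}{3\eta}\le\frac{11\,sK\rho_1^2}{\eta\sigma_0^2}.\qquad\square$$

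*Proof of Lemma 6.3.* If $k=0$, take $A'=A$. Otherwise let $J$ attain the minimum, and call its value $\mu$.

*Forward selection.* Let $U\supset A$ with $|U|\le s+k'$, and put $W:=Q_UY$. By Lemma 5.1(a),
$$\mathrm{RSS}(U)-\mu\le\|(I-Q_{U\cup J})W\|^2\le\kappa^2\sum_{j\in J}\|\Psi_j^\top W\|^2 .$$
Adding group $j$ lowers the RSS by at least $\|\Psi_j^\top W\|^2$. So adding the best group multiplies a positive excess over $\mu$ by at most $1-1/(\kappa^2k)$. Start from a set $U_0\supset A$ with $|U_0|\le s+k$, and make $k'-k$ such steps. We reach a set $U$ with $|U|\le s+k'$ and
$$\mathrm{RSS}(U)\le\mu':=\mu+p^{-5}\,\mathrm{RSS}(U_0).\tag{9.5}$$

*Pruning.* Let $\tilde B$ and $B^*$ be the least squares coefficients on $U$ and on $A\cup J$. By Lemma 5.1(a), $\|\tilde B-B^*\|\le2\kappa\sqrt{\mu'}$. Let $U_1$ consist of $A$ and the $k$ groups outside $A$ with the largest $\|\tilde B_j\|$. The discarded part of $\tilde B$ has norm at most $\|\tilde B-B^*\|$. Moreover, $\Psi$ has operator norm at most $\sqrt p$. Hence
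$$\mathrm{RSS}(U_1)\le(1+2\kappa\sqrt p)^2\mu'\le p^2\mu+p^{-3}\,\mathrm{RSS}(U_0).$$

Start with $U_0=A$, and repeat these two operations $\lceil\log_2(2+\|Y\|^2)\rceil$ times. The resulting set has RSS at most $2p^2\mu+1$. One more forward selection gives the required set, by (9.5). □

*Proof of Theorem 7.1.* The statements on computing time follow from Lemmas 3.1, 4.1 and 6.3.

*The selection error.* Let $A_\tau$ and $J$ be as in Lemma 6.2. Put $x_0:=\|Q_{A_\tau\cup J}Z\|$ and $x:=\|Q_{\hat S}Z\|$. By Lemma 6.3 and the choice of $\hat S$,
$$\mathrm{RSS}(\hat S)\le\mathrm{RSS}(A_\tau\cup J)+2(x_0^2+\|E\|^2)/p+1 .$$
The ranks of the two projections differ by at most $Kk'$. Expanding both sums of squares and using (6.2), we get
$$x^2-2\rho_2x\le x_0^2+2\rho_2x_0+2\rho_2^2+NKk'+2(x_0^2+\|E\|^2)/p+1 .$$
Therefore $x^2\le C(x_0^2+\rho_2^2+NKk'+\|E\|^2/p+1)$. By Lemmas 6.1 and 6.2,
$$\kappa^2\,\mathbb Ex^2\le C\,sKN\,\kappa^2\Big(\frac{\log p}{\eta\sigma_0^2\sqrt N}+\frac{k'}s+\frac1p\Big)=o(sT).\tag{9.6}$$
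The last step uses (6.1), (9.4), and
$$\frac{\kappa^2\log p}{\eta\sigma_0^2}\le\exp[CL^6],\qquad N\ge\exp[L^{10}-CL^9].$$

Let $\Psi_S^+:=G_S^{-1}\Psi_S^\top$, extended by zeros outside $S$. Then
$$\hat B=B+U+\Psi_{\hat S}^+E,\qquad U:=\Psi_{\hat S}^+Z-B .$$
Here $U$ is supported on at most $2\bar s$ groups, and $\Psi U=-Q_{\hat S}Z$. So Lemma 5.1(a) and (9.6) give $\mathbb E\|U\|^2=o(sT)$.

*The estimation error.* Put $\lambda_t:=0$ for the added coordinates $t>T$. For $s\le|S|\le\bar s$, let
$$\chi_S:=\|(\Lambda-I)B+\Lambda\Psi_S^+E\| .$$
Then $\|\Lambda\hat B-B\|\le\|U\|+\max_S\chi_S$.

The variances $g_{j,t}$, $j\in S$, of the entries of $\Psi_S^+E$ are diagonal entries of $G_S^{-1}$. They are at least one, because $G_S$ has unit diagonal. Hence
$$\sum_{j\in S}\sum_t\lambda_t^2g_{j,t}\le N\operatorname{tr}G_S^{-1}-s\sum_{t=1}^T(1-\lambda_t^2).$$
By Lemma 5.1(b),
$$\mathbb E\chi_S^2\le\mathcal M:=\|(I-\Lambda)B\|^2+s\sum_{t=1}^T\lambda_t^2+sT\Big(\frac{sT}{n-sT}+\frac\gamma2\Big).$$

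Each $\chi_S$ is a $\kappa$-Lipschitz function of $E$. Gaussian concentration and the union bound give
$$\mathbb E\max_S(\chi_S-\mathbb E\chi_S)_+^2\le C\kappa^2s\log p=o(sT).$$
It follows that
$$\mathbb E\|\Lambda\hat B-B\|^2\le\big(\sqrt{\mathcal M}+o(\sqrt{sT})\big)^2\le(1+\gamma/10)\mathcal M+o(sT).$$
The last two terms of $\mathcal M$ add up to at most $5sT/2$. Dividing by $n$ therefore gives the oracle inequality. The final statement is the case $\Lambda=I$. □

*Proof of Corollary 8.1.* For the lower bound, fix any design and any $s$ groups. Give these groups independent priors, each least favourable for one observation $\mathcal N(\beta_j^0,I/n)$ on the ellipsoid. When estimating $\beta_j^0$, reveal all other groups. As $\mathbf X_j^\top\mathbf X_j=nI$, what remains is exactly this one-group problem. Its minimax risk differs from that in (F3) by at most $T^{-2m}=o(n^{-2m/(2m+1)})$. Now sum over the $s$ groups.

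For the upper bound, let
$$T_1:=\Big\lceil\big((m+1)(2m+1)n/m\big)^{\frac1{2m+1}}\Big\rceil,\qquad\lambda_t:=\big(1-(t/T_1)^m\big)_+ .$$
Then $T_1\ge\exp[L^{10}]$ for large $n$, and $sT_1=o(n)$.

For the first $T_1$ variables of each group, use the design of Theorem 7.1 on $n':=n-T$ rows, multiplied by $\sqrt{n/n'}$. For the other variables of the group, use $\sqrt n$ times distinct standard basis vectors in the remaining $T$ rows, and estimate their coefficients by zero. This is a design in the sense of Section 1.

On $\mathcal B_m(s)$ we have $\|(I-\Lambda)\beta^0\|^2\le sT_1^{-2m}$. After rescaling, Theorem 7.1 bounds the risk by
$$(1+\gamma)\,sT_1^{-2m}+\frac{sT_1}n\Big(\frac{2m^2}{(m+1)(2m+1)}+\gamma+o(1)\Big).$$
By the choice of $T_1$, this equals $(1+O(\gamma)+o(1))\,P_m\,s\,n^{-2m/(2m+1)}$, where the constant in $O(\gamma)$ depends only on $m$. □
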